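# MARKOV CHAINS VERSUS INDEPENDENT SAMPLING IN EXACT χ² TESTS OF GENETIC EQUILIBRIUM AT MANY LOCI

Claude

*Autonomous unpublished manuscript*

Lazzeroni and Lange proposed gene-exchange Markov chains for estimating the $p$-values of exact tests of genetic equilibrium, and found in one example that they outperform independent sampling. We determine the size of this advantage for Pearson's $\chi^2$ statistic. Consider $n$ haplotypes or genotypes at $J$ loci, where $J\to\infty$ and $\ln J=o(\ln n)$. Assume that the allele frequencies are bounded away from 0 and, for haplotypes, are on average bounded away from uniform. For a $p$-value with a limit in $(0,1)$, the chain reduces the asymptotic variance per exchange by a factor of exact order $\min(J,\ln n)$. We find the leading constant when $J/\ln n$ tends to 0 or to $\infty$. Under the same assumptions on the loci we identify the conditional null distribution of $\chi^2$. It is asymptotically normal, or Fréchet after a power transformation, or, under a nonlattice condition, the sum of a normal and an $\alpha$-stable variable. When $\alpha>1$ and the stable term dominates, the large-sample test has limiting size $1-1/\alpha$, whatever its nominal level.

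*Key words and phrases.* Exact test, relative efficiency, random transpositions, linkage equilibrium, Hardy–Weinberg, stable law, hypercontractivity.

**1. Introduction.** Tests of linkage and Hardy–Weinberg equilibrium compare a table of multilocus counts with the product of its single-locus frequencies. The number of cells grows exponentially with the number of loci, so one usually conditions on the allele totals and estimates the $p$-value by simulation [Guo and Thompson (1992)]. Lazzeroni and Lange (1997) describe two ways of doing so. An independent sampler permutes the genes at each locus afresh for every table. A Markov chain exchanges two genes at one locus and records the statistic after every exchange.

On six-locus data, their chains estimated the $p$-value of $\chi^2$ with 0.62 and 0.44 times the standard deviation of independent sampling. Their theory guaranteed only ratios of 3.47 and 2.17. (It also uses a stopping time whose strong stationarity is in doubt [White (2019)]; we do not use that time.) The spectral gap of random transpositions [Diaconis and Shahshahani (1981)] shows that the chains essentially break even at worst. Later work on two-way tables and repeated cards concerns mixing times [Simper (2022), Shen (2026)], which measure how long the whole table remembers its start. These results leave open how much is gained when only the event that $\chi^2$ exceeds its observed value must be forgotten.

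This paper answers that question for many loci with common alleles. Under assumptions (A1)–(A3) of Section 3, and for $p$-values with a limit in $(0,1)$, the gain has exact order $\min(J,\ln n)$. The reason is that the fluctuations of $\chi^2$ come from cells that together hold a vanishing fraction of the sample. An observation leaves those cells long before most of its genes have been exchanged.

The argument also gives the null distribution. For sparse multinomial data, $\chi^2$ has known normal, Poisson and Gaussian quadratic approximations [Morris (1975), Rempała and Wesołowski (2016), Xu, Zhang and Wu (2019)], and Haberman (1988) warns of the effect of unequal small expectations. In a multilocus table, the linear part of $\chi^2$ is a sum of products of $J$ reciprocal frequencies. With independent, identically distributed terms, such sums have the stable limits of the random energy model [Bovier, Kurkova and Löwe (2002), Ben Arous, Bogachev and Molchanov (2005), Cranston and Molchanov (2005), Kabluchko (2011)]. We borrow the tilting method of those papers. The fixed margins, the quadratic part of $\chi^2$ and the exchange dynamics need further arguments.

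Section 2 describes the tables and the samplers, and Section 3 states our assumptions. Section 4 replaces the chain, observed at two times, by a Poisson model. Section 5 derives the null distribution, and Section 6 proves the efficiency result. Section 7 gives an example. Two calculations are deferred to the Appendix.

**2. Tables and Markov chains.** The data consist of $n$ haplotypes or $n$ multilocus genotypes, which we call units. Their genes fill a tableau with $J$ columns and $N$ rows. For haplotypes $N=n$. For genotypes $N=2n$, and each unit occupies two rows. Locus $j$ has $K_j\ge2$ alleles, with sample frequencies $f_{jk}$. Under equilibrium and given the allele totals, the columns are independently and uniformly permuted.

The level of a unit at locus $j$ is its allele or its unordered pair of alleles. Let $p_j$ be the null distribution of this level. A cell $u=(u_1,\dots,u_J)$ is a list of levels, and its count $n_u$ has mean
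$$e_u=np_u,\qquad p_u=\prod_j p_j(u_j).$$
Let $C$ be the number of cells. Like Lazzeroni and Lange, we use these conditional expectations in
$$\chi^2=\sum_u\frac{(n_u-e_u)^2}{e_u}.$$
The partial sum over a set $A$ of cells is written $\chi^2_A$.

The first $J'$ columns are movable, where $J'=J-1$ for haplotypes and $J'=J$ for genotypes. A step of the chain draws a movable column and two rows, uniformly and with replacement, and exchanges the two genes. The independent sampler uses $J'(N-1)$ exchanges per table.

Fix a threshold $x$ and put $P_n=\Pr(\chi^2\ge x)$. Let $\hat P_M$ be the proportion of $M$ successive states of the stationary chain with $\chi^2\ge x$, and let $v=\lim_{M\to\infty}M\operatorname{Var}(\hat P_M)$. The efficiency of the chain relative to independent sampling, for equal numbers of exchanges, is
$$R=\frac{J'(N-1)P_n(1-P_n)}{v}.\tag{1}$$
Exchanges are a reasonable unit of work because each alters at most four terms of $\chi^2$.

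It is convenient to take steps at the events of a Poisson process of rate $J'N/2$. The columns then evolve independently, each movable position is selected at rate 1, and the spectral gap is 1 [Diaconis and Shahshahani (1981)]. Let $\gamma(\tau)$ be the covariance of the indicators of $\chi^2\ge x$ at times 0 and $\tau$. The spectral theorem shows that $\gamma$ is nonnegative and decreasing, that $\gamma(\tau+s)\le e^{-s}\gamma(\tau)$, and that
$$v=J'N\int_0^\infty\gamma(\tau)\,d\tau-P_n(1-P_n).\tag{2}$$
In particular, $R\ge1-1/N$.

**3. Assumptions and tilted distributions.** We consider sequences of allele totals that satisfy the following conditions for a fixed $\delta>0$.

- (A1) Every $f_{jk}$ is at least $\delta$.
- (A2) In the haplotype case, $\sum_j\operatorname{Var}_{p_j}(\ln p_j)\ge\delta J$.
- (A3) $J\to\infty$ and $\ln J=o(\ln n)$.

For genotypes, the inequality in (A2) holds automatically with another constant, because $p_j(1/1)\,p_j(2/2)/p_j(1/2)^2\to1/4$. Put
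$$m=\min(J,\ln n).$$
Every fixed power of $J$ is $e^{o(m)}$. The letter $c$ denotes a positive constant that may change from line to line. The symbols $\lesssim$ and $\asymp$ denote comparison up to constants for large $n$.

Let $\ell_u=-\ln p_u$. For $0\le\beta\le3$, define
$$\Lambda(\beta)=\ln\sum_up_u^{1-\beta},\qquad q_u^{(\beta)}=p_u^{1-\beta}e^{-\Lambda(\beta)}.$$
Under $q^{(\beta)}$, the variable $\ell$ is a sum of $J$ independent, uniformly bounded terms. It has mean $\Lambda'(\beta)$ and variance $\Lambda''(\beta)\asymp J$. The relative entropy of $q^{(\beta)}$ with respect to $p$, and its entropy, are
$$I(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta),\qquad H(\beta)=\Lambda'(\beta)-I(\beta).$$
Thus $I'=\beta\Lambda''$, $H'=(1-\beta)\Lambda''$, $H\asymp J$ and $H(1)=\ln C$. For $0\le\beta\le1$, Chernoff's argument gives
$$p\{\ell>\Lambda'(\beta)\}\le e^{-I(\beta)},\qquad \#\{u:\ell_u\le\Lambda'(\beta)\}\le e^{H(\beta)}.\tag{3}$$

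Finally, define the index $\alpha\in(0,2]$ by
$$I(\alpha)=\min\{\ln n,\ I(2)\}.\tag{4}$$
Note that $\alpha^2\asymp m/J$.

**4. Reduction to a Poisson model.** We begin with a general fact: fixing the margins has little effect on a set of cells of small total probability, however large their counts may be. It is in the spirit of Diaconis and Freedman (1988); Diaconis and Simper (2021) use related conditioning to count the empty cells of two-way tables. The proof is in Section A.1.

PROPOSITION 1. *Consider $J$ independent, exchangeable columns of $n$ letters, with empirical frequencies $\hat\omega_j$. Let $w\ge\max(2,J)$, and let $\omega_j$ be probability vectors on the column alphabets such that*
$$\omega_j(k)\ge1/w,\qquad E[\hat\omega_j(k)-\omega_j(k)]^2\le w/n$$
*for all $j$ and $k$. Let $\omega$ be their product. Suppose that a set $B$ of cells has $\omega(B)\le\eta$, where $\eta\ge1/n$. Then the counts in $B$ are jointly within variation distance $w^{O(1)}\eta^{1/4}$ of independent Poisson variables with means $n\omega_u$. The exponent is absolute.*

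To model a single unit, redraw each of its movable genes at rate 1 from the frequencies $f_{jk}$. For haplotypes, the level at locus $j$ is then reversible with respect to $p_j$. For genotypes it is reversible with respect to the Hardy–Weinberg proportions. In that case, multiply the rates out of each level by the ratio of its Hardy–Weinberg proportion to its probability under $p_j$. This factor is $1+O(1/n)$, and it makes $p_j$ reversible. Let $T_\tau$ be the resulting product semigroup on cells.

Take independent Poisson variables $X_{uu'}$ with means $e_uT_\tau(u,u')$, and put
$$X_u=\sum_{u'}X_{uu'},\qquad X'_u=\sum_{u'}X_{u'u}.$$
Each of $X$ and $X'$ has independent Poisson coordinates with means $e_u$. Let $W$ and $W'$ be the values of $\chi^2$ computed from $X$ and $X'$.

PROPOSITION 2. *Under* (A1)–(A3), *there is a set $B$ of cells, with $p(B)\le e^{-cm}$ and complement $A$, that has the following properties uniformly in $x$ and in $J^{-2}\le\tau\le1$.*

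(a) *The counts in $B$ at times $0$ and $\tau$ are jointly within variation distance $O(e^{-cm})$ of $(X_u,X_u')_{u\in B}$.*

(b) *The events $\{\chi^2\ge x\}$ and $\{|A|+\chi^2_B\ge x\}$ differ on a set of probability $O(e^{-cm})$. The same is true with $W$ in place of $\chi^2$.*

*Consequently,*
$$\Pr(\chi^2\ge x)=\Pr(W\ge x)+O(e^{-cm}),\tag{5}$$
$$\gamma(\tau)=\operatorname{Cov}\bigl(1_{\{W\ge x\}},1_{\{W'\ge x\}}\bigr)+O(e^{-cm}).\tag{6}$$

PROOF. Let $\beta=\varepsilon\sqrt{m/J}$, where the constant $\varepsilon\le1/4$ is so small that $I(2\beta)\le(\ln n)/4$. Take $B=\{u:\ell_u>\Lambda'(\beta)\}$. Then $p(B)\le e^{-cm}$ by (3).

For (a), regard the pair of levels of a unit at times 0 and $\tau$ as one letter. These letters form independent, exchangeable columns. Let $\omega_j$ be the law of the pair under $T_\tau$. In a movable column every pair has probability at least $c\tau^2$. In the immovable column we use only the diagonal pairs.

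Two units occupy at most four rows of a column. Trace backward the genes found in these rows at time $\tau$. Outside an event of probability $O(1/n)$, the rows are selected independently at rate 1, and those selected receive genes that began in distinct other rows. The initial alleles in any eight rows are within variation distance $O(1/n)$ of independent draws. Hence the letters of two units have joint law within $O(1/n)$ of $\omega_j\otimes\omega_j$, and $E[\hat\omega_j(k)-\omega_j(k)]^2=O(1/n)$. Part (a) now follows from Proposition 1, applied with $w=J^5$ to the pairs $(u,u')$ that have a member in $B$.

For (b), we first bound the fluctuations on $A$. Put $\rho=1+e^{\Lambda'(\beta)}/n$ and $V=\rho e^{H(\beta)}$. The quantity $1+1/e_u$ is at most $\rho$ on $A$ and at least $\rho$ on $B$. By (3),
$$\sum_{u\in A}(1+1/e_u)\le V.$$
Each term of $W$ has mean 1 and variance $2+1/e_u$, so $E(W_A-|A|)^2\le2V$.

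Under the conditional distribution, (A1) and the independence of the columns give
$$E[n_u(n_u-1)\cdots(n_u-i+1)]=e_u^i[1+O(J/n)],\qquad i=2,3.$$
It follows that $E\chi^2_A=|A|+O(J)$ and $E[n_u(n_u-e_u)^2]\lesssim J(e_u^2+e_u)$.

Let $\Delta$ be the change in $\chi_A^2$ during one stationary step. At most four terms change. Given the table, the count $n_u$ falls with probability at most $2n_u/n$, and its term then changes by at most $4(|n_u-e_u|+1)/e_u$. By reversibility, increases of $n_u$ contribute the same mean square as decreases. Therefore
$$E\Delta^2\lesssim\frac1n\sum_{u\in A}\frac{E\{n_u[(n_u-e_u)^2+1]\}}{e_u^2}\lesssim\frac{JV}{n}.$$
The spectral gap gives $\operatorname{Var}(\chi_A^2)\le(J'N/4)E\Delta^2$, and so
$$E(\chi^2_A-|A|)^2\lesssim J^2V.\tag{7}$$

We next show that $W_B$ is spread over a much larger scale. Let $\xi_u$ be independent variables with independent copies $\xi_u'$. The inequality of Esseen (1968) states that
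$$\sup_x\Pr\Bigl(\Bigl|\sum_u\xi_u-x\Bigr|\le h\Bigr)\lesssim\Bigl[\sum_uE\min\Bigl\{1,\frac{(\xi_u-\xi'_u)^2}{h^2}\Bigr\}\Bigr]^{-1/2}.\tag{8}$$
For $\xi_u=(X_u-e_u)^2/e_u$ and $h\ge1$, the term indexed by $u$ on the right is at least
$$c\min\{e_u,\ (1+1/e_u)/h^2\}.\tag{9}$$
Indeed, if $e_u\le1/4$, the two counts are 1 and 0 with probability at least $ce_u$, and then $\xi_u-\xi_u'\ge1/(2e_u)$. If $e_u>1/4$, the difference has second moment at least 4 and bounded fourth moment. Its absolute value therefore exceeds 1 with probability at least $c$.

Write $q=q^{(2\beta)}$. Let $B'$ consist of the cells where $\ell$ lies within two standard deviations of its mean under $q$, so that $q(B')\ge3/4$. Both $\Lambda'(2\beta)-\Lambda'(\beta)$ and $H(2\beta)-H(\beta)$ have order $\sqrt{mJ}$, which is at least $m$ and much larger than $\sqrt J$. Hence $B'\subset B$, and for some $c_1>0$ every $u\in B'$ satisfies
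$$q_u=e^{-H(2\beta)+O(\sqrt J)}\le e^{-H(\beta)-2c_1m},\qquad \frac{e_u}{q_u}=ne^{-I(2\beta)+O(\sqrt m)}\ge\sqrt n.$$

Choose $h^2=Ve^{c_1m}$. On $B'$, expression (9) is at least $cq_u\min(\sqrt n,e^{c_1m})$. By (8), $W_B$ falls in any interval of length $2h$ with probability $O(e^{-cm})$. By (a), so does $\chi^2_B$. By (7), $\chi_A^2$ is within $h$ of $|A|$ except with probability $O(J^2e^{-c_1m})$, and the same holds for $W_A$. This proves (b). □

**5. The null distribution.** Define a scale $b$ and an effective number of cells $a$ by
$$\sum_ue_u\min\{1,(be_u)^{-2}\}=1,\qquad a=\#\{u:be_u\ge1\}.$$
Suppose that $\alpha\to\alpha_0$. For $0<\alpha_0<2$, let
$$\nu(dy)=\tfrac12\alpha_0(2-\alpha_0)\,y^{-1-\alpha_0}\,dy,\qquad y>0,$$
and let $S$ be the stable variable with
$$\ln Ee^{isS}=\int\bigl(e^{isy}-1-isy1_{\{y\le1\}}\bigr)\,\nu(dy).\tag{10}$$
For $\alpha_0=2$, let $\nu=0$ and let $S$ be standard normal.

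In the stable range we assume the nonlattice condition
$$\liminf\frac1J\sum_j\Bigl[1-\Bigl|\sum_kp_j(k)^{1+is}\Bigr|^2\Bigr]>0\qquad\text{for every real }s\ne0.\tag{11}$$
It holds, for example, for biallelic loci whose minor allele frequencies have a continuous limiting distribution.

PROPOSITION 3. *Assume* (A1)–(A3) *and $\alpha\to\alpha_0$. If $0<\alpha_0<2$, assume* (11) *as well.*

(a) *If $\alpha_0=0$, then $\Pr[(\chi^2/b)^\alpha\le y]\to e^{-1/y}$ for every $y>0$.*

(b) *If $\alpha_0>0$ and $Z$ is standard normal and independent of $S$, then*
$$\sup_x\bigl|\Pr(\chi^2\ge x)-\Pr(a+\sqrt{2a}\,Z+bS\ge x)\bigr|\to0.$$

(c) *Consider the large-sample $\chi^2$ test at a fixed nominal level. If $\alpha_0\le1$, its size tends to $0$. If $\alpha_0>1$, its size tends to $1-1/\alpha_0$ when $b^2/C\to\infty$, and to the nominal level when $b^2/C\to0$.*

PROOF. By (5), it suffices to treat $W$. Put $y_u=1/(be_u)$, and let $\Pi$ place mass $e_u$ at $y_u$ for each cell $u$. Section A.2 establishes the following facts.

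(i) If $\alpha_0<2$, then $\ln b=H(\alpha)+o(J)$.

(ii) If $\alpha_0>0$, the probability measure $\min(1,y^2)\Pi(dy)$ converges weakly. The limit is $\min(1,y^2)\nu(dy)$ when $\alpha_0<2$, and the unit mass at 0 when $\alpha_0=2$. In addition, $\int_{y>1}y\,d\Pi\to\int_{y>1}y\,d\nu$, where the limit may be infinite.

(iii) If $\alpha_0=0$, there is a $\beta\sim\alpha$ such that, with $z_u=\beta\ln y_u$ and for each fixed $z$,
$$\sum_{z_u>z}e_u\to e^{-z},\qquad\sum_{z_u\le z}e_uy_u\lesssim e^{(1/\beta-1)z},\qquad e_u\lesssim\sqrt{\ln n}\;e^{-z_u}q_u^{(\beta)}.\tag{12}$$

For (a), fix $\varepsilon>0$. The contribution to $W/b$ of the cells with $e^{z_u}\le\varepsilon$ has mean $\sum e_uy_u\lesssim\varepsilon^{1/\beta-1}$. It is therefore below $(2\varepsilon)^{1/\beta}$ with probability tending to 1.

The other cells have total expected count $O(1)$. Each has $e_u\le\varepsilon^{-1/\beta}/b$, and this bound tends to 0 because $\ln b\asymp J$ and $1/\beta=o(\sqrt J)$. Thus these cells hold $O_P(1)$ units, which lie in distinct cells with probability tending to 1. Their contribution to $W/b$ is $\sum y_uX_u+O_P(1/b)$. Taking the power $\beta$ and then letting $\varepsilon$ decrease gives
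$$(W/b)^\beta-\max\{e^{z_u}:X_u>0\}\to0\quad\text{in probability}.\tag{13}$$
Part (a) follows from the first relation in (12).

For (b), put
$$Q_u=\frac{(X_u-e_u)^2-X_u}{e_u},\qquad Y=\sum_uy_u\bigl(X_u-e_u1_{\{y_u\le1\}}\bigr).$$
Then $W=a+\sum_uQ_u+bY$. The characteristic exponent of $Y$ is (10) with $\Pi$ in place of $\nu$, so (ii) gives $Y\Rightarrow S$.

The cells with $y_u>1$ have total expected count at most 1. The chance that one of them holds two units is at most $\min[1/b,\Pi\{y>1\}^2]$, which tends to 0 by (i) and (ii). Their terms $Q_u$ therefore sum to $O_P(1)$. Moreover $a\to\infty$, because the remaining cells have total probability at least $1-1/n$ and each has $p_u\le e^{-cJ}$.

Each $Q_u$ has mean 0, variance 2 and fourth moment $O(1+e_u^{-2})$, and it is uncorrelated with $X_u$. Pass to a subsequence along which $b^2/a$ converges in $[0,\infty]$. If the limit is infinite, the sum of the $Q_u$ is $o_P(b)$. Otherwise
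$$\sum_{y_u\le1}e_u^{-2}=b^3\int_{y\le1}y^3\,d\Pi\le b^3=o(a^2),$$
and Lyapunov's theorem gives $\sum_{y_u\le1}Q_u/\sqrt{2a}\Rightarrow Z$.

Independence of the two limits matters only when $b^2\asymp a$. In that case, at most $ba^{1/4}=o(a)$ cells have $a^{-1/4}<y_u\le1$, so their terms $Q_u$ may be dropped. Over the cells with $y_u\le a^{-1/4}$, the fourth moments of the terms of $Y$ sum to at most $a^{-1/2}+3/b$. The two sums over these cells are therefore asymptotically jointly normal. They are uncorrelated, and both are independent of the rest of $Y$. This proves convergence after scaling by $(2a+b^2)^{1/2}$. The limit is continuous, so the convergence is uniform.

For (c), the critical value is $C+O(\sqrt C)$. If $\alpha_0<1$, apply (3) at a fixed point of $(\alpha_0,1)$. All but $o(C)$ cells then have combined expected count $o(1)$, so $W=o_P(C)$.

If $\alpha_0\ge1$, use (b) together with
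$$\frac{C-a}{b}=\int_{y>1}y\,d\Pi\to\int_{y>1}y\,d\nu.$$
For $\alpha_0=1$ this limit is infinite and $b^2/C\to\infty$ by (i), so the size tends to 0. For $\alpha_0>1$ the limit is $ES$. If $b^2/C\to0$, then $(W-C)/\sqrt{2C}\Rightarrow Z$. If $b^2/C\to\infty$, the size tends to $\Pr(S>ES)$. For a stable law of index $\alpha_0>1$ without negative jumps, this probability is $1-1/\alpha_0$ [Bertoin (1996), Chapter VIII]. □

**6. Efficiency of the Markov chains.** The leading constants in our main result involve two quantities. The first is
$$r=\frac{2N}{n}\sum_{j\le J'}\Bigl(1-\frac1{K_j}\Bigr).$$
The second, $\kappa$, equals 1 for haplotypes. For genotypes,
$$\kappa=1+\frac{(\ln2)^2}{\Lambda''(0)}\sum_j\Bigl[\sum_kf_{jk}^2-2\sum_kf_{jk}^3+\Bigl(\sum_kf_{jk}^2\Bigr)^2\Bigr].$$
In genetic language, $\kappa-1$ is asymptotically the share of the variance of $\ell$ that is due to dominance. Let $\Phi$ be the standard normal distribution function.

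PROPOSITION 4. *Assume* (A1)–(A3) *and $P_n\to P\in(0,1)$. Then, for both chains,*
$$R\asymp\min(J,\ln n).\tag{14}$$
*If $J/\ln n\to0$ and $z=\Phi^{-1}(1-P)$, then*
$$\frac Rr\to2\pi P(1-P)\left[\int_0^1\frac{\ln(1/\rho)}{\sqrt{1-\rho^2}}\,e^{-z^2/(1+\rho)}\,d\rho\right]^{-1}.\tag{15}$$
*If $J/\ln n\to\infty$, then*
$$\frac R{\kappa\ln n}\to\frac P{1-P}\left[\int_0^\infty\Bigl\{(1-P)^{-2\Phi(-\sqrt s)}-1\Bigr\}\,ds\right]^{-1}.\tag{16}$$

Condition (11) is not needed here.

PROOF. Give functions on cells the inner product with weights $e_u$. A bounded function $G$ of $X$ has Poisson–Charlier coefficients $g_k$, which are symmetric functions of $k$ cells. They satisfy $\sum_{k\ge1}\|g_k\|^2=\operatorname{Var}G(X)$ and
$$\operatorname{Cov}[G(X),G(X')]=\sum_{k\ge1}\langle g_k,T_\tau^{\otimes k}g_k\rangle\tag{17}$$
[Surgailis (1984)]. To check this, consider the functions $\prod_u(1+\phi_u)^{X_u}e^{-e_u\phi_u}$. They have dense span and coefficients $\phi^{\otimes k}/\sqrt{k!}$. The product of two of them, evaluated at $X$ and $X'$, has mean $\exp\langle\phi,T_\tau\phi'\rangle$.

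*The lower bound on $R$.* We use the small-set consequence of hypercontractivity, as in Kahn, Kalai and Linial (1988). By (A1), the single-locus chains at the movable loci have logarithmic Sobolev constants bounded below. Their product therefore satisfies
$$\|T_{\tau/2}\phi\|_2\le\|\phi\|_{1+e^{-c\tau}},$$
with norms taken under its stationary law [Diaconis and Saloff-Coste (1996), Section 3]. If $\phi$ is supported on a set of probability at most $\eta\le1$, Hölder's inequality gives
$$\langle\phi,T_\tau\phi\rangle\le\eta^{c\tau}\langle\phi,\phi\rangle,\qquad 0\le\tau\le1.$$
Apply this to the set $B$ of Proposition 2. For haplotypes, do so separately for each allele at the last locus, where the section of $B$ has probability at most $p(B)/\delta$. Since $T_\tau$ is positive semidefinite, its compression to $B$ has norm at most $e^{-cm\tau}$.

The indicator of $|A|+W_B\ge x$ has coefficients $g_k$ supported on $B^k$. Proposition 2 and (17) now give
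$$\gamma(\tau)\lesssim e^{-cm\tau}\quad(0\le\tau\le1),\qquad\int_1^\infty\gamma(\tau)\,d\tau\le\gamma(1)\lesssim e^{-cm}.\tag{18}$$
The first bound is trivial for $\tau<J^{-2}$. By (1) and (2), $R\gtrsim m$. Inequality (18) also justifies dominated convergence in the two limits below.

*The upper bound when $J\lesssim\ln n$.* Fix a large integer $L$, and choose $\tau$ so that $e^{-3J\tau}=1-1/L$. Every eigenvalue of $T_\tau$ is then at least $1-1/L$. For $G=1_{\{W\ge x\}}$, the covariance (17) is at least
$$\sum_{k\ge1}(1-1/L)^k\|g_k\|^2=\operatorname{Var}G(X)-\tfrac12\Pr[G(X)\ne G(\tilde X)].\tag{19}$$
Here $X$ is written as a sum of $L$ independent, identically distributed Poisson vectors, and $\tilde X$ is obtained by redrawing one of them. The equality is checked in the same way as (17).

Following an idea of Peres (2004), generate two copies of each of the $L$ vectors and choose between them with fair bits. Given the $2L$ vectors, $W$ is a quadratic polynomial in the bits, and $\tilde X$ arises by flipping one bit at random. A threshold function of a quadratic polynomial in $L$ fair bits changes under such a flip with probability $O(L^{-1/4})$, uniformly over polynomials [Diakonikolas, Raghavendra, Servedio and Tan (2014), Harsha, Klivans and Meka (2014)].

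For $L$ large enough, (6) and (19) therefore give $\gamma(\tau)\ge P(1-P)/2$ for all large $n$. Since $\gamma$ decreases and $\tau\asymp1/J$, we obtain $\int\gamma\gtrsim1/J$ and $R\lesssim J\asymp m$.

*The limit* (15). A Poisson variable can be coupled to a normal variable with the same mean and variance so that their mean absolute difference is bounded by an absolute constant. This follows from the $L^1$ Berry–Esseen inequality [Chen, Goldstein and Shao (2011)]. Couple the $X_{uu'}$ independently in this way.

Here $C=n^{o(1)}$ and $\min_ue_u=n^{1-o(1)}$. The standardized versions of $X$ and $X'$ are thus within Euclidean distance $O_P(C^2/\min_u\sqrt{e_u})=o_P(1)$ of two standard normal vectors. Their cross-covariance matrix is symmetric and similar to $T_\tau$. In its eigenbasis, the two squared norms form a sum of $C$ independent pairs. Hence $(W-C,W'-C)/\sqrt{2C}$ is asymptotically bivariate normal with correlation $\operatorname{tr}(T_{2\tau})/C$.

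At a movable locus, the jump rate averaged uniformly over the levels is $(N/n)(1-1/K_j)+O(1/n)$. At $\tau=s/r$, the correlation therefore tends to $e^{-s}$. Differentiating the bivariate normal tail with respect to its correlation and using (6), we find
$$\gamma(s/r)\to\frac1{2\pi}\int_0^{e^{-s}}\frac{e^{-z^2/(1+\rho)}}{\sqrt{1-\rho^2}}\,d\rho.$$
Integration over $s$, together with (1) and (2), proves (15).

*The limit* (16). Now $\alpha\to0$. Take $\beta$ and $z_u$ from (12), and note that $\beta^2\Lambda''(0)\sim2\ln n$ by (4). Put $\lambda=-\ln(1-P)$ and $B^*=\{u:z_u>-\ln\lambda\}$. By (13), the event $W\ge x$ agrees, up to probability $o(1)$, with the event that $B^*$ is occupied. Thus
$$\gamma(\tau)=e^{-2\lambda}(e^{\lambda_\tau}-1)+o(1),\qquad\lambda_\tau=\sum_{u\in B^*}e_uT_\tau(u,B^*).\tag{20}$$

Take $\tau=s/(\kappa\ln n)$. For a unit started at $u$, the change in $\ell$ up to time $\tau$ is a sum of independent, bounded terms. Its mean $d(u)$ and variance $V(u)$ are sums over loci of terms of size $O(\tau)$.

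The additive and dominance components of $\ell$ decay at asymptotic rates 1 and 2. Its Dirichlet form is therefore $[1+o(1)]\kappa\Lambda''(0)$. Consequently,
$$E_pd=0,\qquad\operatorname{Cov}_p(\ell,d)\sim-\tau\kappa\Lambda''(0),\qquad E_pV\sim2\tau\kappa\Lambda''(0).$$
Expanding each factor of $q^{(\beta)}$ to first order in $\beta$ shows that the means of $\beta d$ and $\beta^2V$ under $q^{(\beta)}$ tend to $-2s$ and $4s$.

Their variances are $O(\beta^2J\tau^2)=O(1/\ln n)$. By Chebyshev's inequality and the last relation in (12), the cells of $B^*$ where either quantity deviates by a fixed amount have total expected count $o(1)$. From the other cells, the central limit theorem shows that the change in $z_u$ is asymptotically a normal variable $U$ with mean $-2s$ and variance $4s$. Hence
$$\lambda_\tau\to\int_{-\ln\lambda}^\infty e^{-z}\Pr(z+U>-\ln\lambda)\,dz=\lambda E\min(1,e^U)=2\lambda\Phi(-\sqrt s).$$
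This is the bivariate extreme value dependence found by Hüsler and Reiss (1989) for normal maxima. Substituting in (20) and integrating over $s$ proves (16).

Every subsequence has a further subsequence on which $J/\ln n$ is bounded or tends to $\infty$. We have shown that $R\lesssim m$ in both cases, which completes the proof of (14). □

**7. A numerical example.** Take biallelic loci whose minor allele frequencies are spread evenly over a short interval about 0.2. The figures below evaluate our limit formulas at 0.2; they are not simulation results.

If $J=o(\ln n)$ and $P=1/2$, the integral in (15) equals $(\pi/2)\ln2$. The efficiency is then asymptotic to $J/\ln2$ for haplotypes and $2J/\ln2$ for genotypes. At the other extreme, the right side of (16) tends to 1 as $P\to0$, because $\int_0^\infty2\Phi(-\sqrt s)\,ds=1$. For small fixed $p$-values and $J\gg\ln n$, the haplotype chain thus gains a factor close to $\ln n$. This last conclusion holds for all allele frequencies allowed by our assumptions.

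For haplotypes, the index $\alpha$ reaches 1 near $n=1.25^J$ and 2 near $n=2.30^J$. Suppose that $n=5\cdot2^J$, so that the average cell holds five observations. Equation (4) gives $\alpha_0\approx1.78$, and $\ln b\approx0.57J$ exceeds $\frac12\ln C\approx0.35J$. By Proposition 3, the large-sample test has limiting size about 0.44, whether its nominal level is 0.05 or 0.001.

**8. Discussion.** Under our assumptions, the advantage that Lazzeroni and Lange observed grows without bound. When $J\lesssim\ln n$, the chain yields the equivalent of one independent value of the indicator every $O(n)$ exchanges, although the tableau contains order $Jn$ genes.

Several limitations remain. The efficiency counts exchanges, and actual timings will also depend on the implementation. The result concerns $\chi^2$ and does not assert the same gain for other statistics. When $J\asymp\ln n$, we have found the order of $R$ but not its constant. Finally, (A1) excludes alleles seen only a few times, which are common at highly polymorphic loci.

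## APPENDIX

**A.1. Proof of Proposition 1.** We may assume that $\eta$ is smaller than a fixed large negative power of $w$, since the assertion is otherwise trivial.

Suppose first that $\hat\omega_j=\omega_j$ for all $j$. The table is then distributed as independent Poisson variables $X_u$, with means $n\omega_u$, conditioned on their margins. Let $\mathbf r_u\in\{0,1\}^d$ consist of a leading 1 followed by the indicators of $u_j=k$, with the first letter of each column omitted. Then $d\le w^2$, and the conditioning event is $M=EM$ for $M=\sum_uX_u\mathbf r_u$. Write $M=M_A+M_B$, where $A$ is the complement of $B$.

For $\xi\in[-\pi,\pi]^d$, put $h=\|\xi\|_\infty$ and $\theta_u=\xi\cdot\mathbf r_u$, so that $|\theta_u|\le2wh$. We claim that
$$\sum_u\omega_u(1-\cos\theta_u)\ge ch^2/w^4.\tag{21}$$
Suppose some coordinate other than the leading one has $|\xi_{jk}|\ge h/(2w)$. Let $\varphi_j$ be the factor of $\sum_u\omega_ue^{i\theta_u}$ that belongs to column $j$. The left side of (21) is at least
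$$1-|\varphi_j|\ge\tfrac12(1-|\varphi_j|^2)\ge w^{-2}(1-\cos\xi_{jk}).$$
If there is no such coordinate, every $\theta_u$ is at distance at least $h/2$ from $2\pi\mathbb Z$. Inequality (21) follows in both cases.

The cells of $B$ contribute at most $2\eta w^2h^2$ to (21). Hence $\psi(\xi)=n\sum_A\omega_u(1-\cos\theta_u)$ satisfies
$$cnh^2/w^4\le\psi(\xi)\le2nw^2h^2.$$
Let $\langle\cdot\rangle$ denote averaging over the cube with density proportional to $e^{-\psi}$. Rescaling $\xi$ gives
$$\bigl\langle e^{cnh^2/(2w^4)}\bigr\rangle\le\frac{\int e^{-cnh^2/(2w^4)}\,d\xi}{\int e^{-2nw^2h^2}\,d\xi}\le(4w^6/c)^{d/2}.$$
It follows that $\langle(nh^2)^3\rangle\le w^{O(1)}$.

Put $g=\Pr(M=EM\mid X_u,\ u\in B)$ and $g_0=(2\pi)^{-d}\int e^{-\psi}d\xi$. Fourier inversion yields
$$\frac g{g_0}=\Bigl\langle\cos\Bigl[\xi\cdot(M_B-EM_B)+n\sum_A\omega_u(\sin\theta_u-\theta_u)\Bigr]\Bigr\rangle\le1.$$
The conditional law of the counts in $B$ has density $g/Eg\ge g/g_0$ with respect to their Poisson law. The variation distance is therefore at most
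$$E\Bigl(1-\frac g{g_0}\Bigr)\le\Bigl\langle n\sum_B\omega_u\theta_u^2+\Bigl(n\sum_A\omega_u|\theta_u|^3\Bigr)^2\Bigr\rangle\le w^{O(1)}\Bigl(\eta+\frac1n\Bigr).$$

For random margins, put $\varepsilon=\eta^{-1/4}n^{-1/2}\le\eta^{1/4}$. Except with probability $w^3\eta^{1/2}$, all the differences $|\hat\omega_j(k)-\omega_j(k)|$ are at most $\varepsilon$. In that event,
$$\hat\omega_j(k)\ge\frac1{2w},\qquad\Bigl|\frac{\hat\omega_u}{\omega_u}-1\Bigr|\le2w^2\varepsilon\le1,$$
where $\hat\omega$ is the product of the $\hat\omega_j$. Condition on the margins and apply the first case with $2w$ and $2\eta$. It remains to compare the two Poisson laws. By the Hellinger bound, their variation distance is at most
$$\Bigl[n\sum_B\bigl(\sqrt{\hat\omega_u}-\sqrt{\omega_u}\bigr)^2\Bigr]^{1/2}\le2w^2\varepsilon\sqrt{n\eta}=2w^2\eta^{1/4}.\qquad\square$$

**A.2. The measure $\Pi$.** We prove facts (i)–(iii) of Section 5, passing to subsequences as needed. Put $t=\ln(nb)$, so that $\ln y_u=\ell_u-t$ and
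$$\int y^\beta\,d\Pi=ne^{\Lambda(\beta)-\beta t}.$$
Since $np\{\ell\ge t\}\le1$, the central limit theorem gives $[t-\Lambda'(0)]/\sqrt J\to\infty$. Whenever $t\ge\Lambda'(2)$, we have $1\le\int y^2d\Pi\le ne^{-I(2)}$, and hence $\alpha=2$.

Suppose first that $t>\Lambda'(3)$. Then $q^{(2)}\{\ell\le t\}\ge1/2$, so $ne^{\Lambda(2)-2t}\le2$ and
$$\int y^3\,d\Pi\le2e^{\Lambda(3)-\Lambda(2)-\Lambda'(3)}\to0.$$
This proves (ii), which is the only relevant assertion in this case.

Otherwise $t=\Lambda'(\beta)$, where $\beta\sqrt J\to\infty$ and $\beta\to\beta_0\in[0,3]$. In the coordinate $z=\beta\ln y$, the measure $\Pi$ is
$$De^{-z}\mu(dz),\qquad D=\frac{ne^{-I(\beta)}}{\beta\sqrt{2\pi\Lambda''(\beta)}},\tag{22}$$
where $\mu$ is $\beta\sqrt{2\pi\Lambda''(\beta)}$ times the law of $z$ under $q^{(\beta)}$.

By the Berry–Esseen theorem, $\mu$ gives uniformly bounded mass to intervals of unit length. For fixed $z<z'$ it also satisfies
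$$\mu[z,z']=z'-z+O(\beta)+o(1),\tag{23}$$
where the constant in $O(\beta)$ does not depend on the interval. Thus $\mu$ converges vaguely to Lebesgue measure when $\beta_0=0$.

The same holds for $\beta_0>0$ under (11). Indeed, tilting changes each summand in (11) by a bounded factor. Equicontinuity and the variance bound then show that, on each bounded interval, the characteristic function of $\ell$ has modulus at most $e^{-cJs^2}$. This is the domination needed in the Fourier proof of the local limit theorem [Breiman (1968), Section 10.4].

The definition of $b$ now reads
$$\frac1D=\int\min\bigl\{e^{-z},e^{(2/\beta-1)z}\bigr\}\,\mu(dz).\tag{24}$$
Applying (23) to one long interval gives $D\lesssim1$. If $\beta<2$, it follows that
$$1\le\int y^\beta\,d\Pi=ne^{-I(\beta)}\lesssim\sqrt J.$$
In that case $0\le\alpha^2-\beta^2\lesssim(\ln J)/J=o(\alpha^2)$ and $\ln b=H(\beta)+O(\ln J)$. This proves (i) and shows that $\alpha\sim\min(\beta,2)$.

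If $\beta_0<2$, the bound on unit intervals allows passage to the limit in (24), and $D\to(2-\beta_0)/2$. The same bound and (22) give (ii) when $\beta_0>0$, with Fatou's lemma covering an infinite integral. They give (12) when $\beta_0=0$.

Finally, if $\beta_0\ge2$, apply (23) to arbitrarily long intervals $[-z,0]$. Equation (24) then shows that $D\to0$, and (22) again gives (ii). □
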